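# Testing for leverage without a volatility model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much leverage can be detected in the presence of an unknown AR($p$) mean when the volatility is left unspecified. The null hypothesis is that the conditional law of the shock depends on past observations only through their absolute values. We assume a known bound on the AR coefficients, a known scale-free bound on the slope of the shock density, and a constant probability of a positive shock. A test is constructed whose level is guaranteed at every sample size, without stationarity, moments or symmetry.

Power is studied against geometrically mixing asymmetric linear double autoregressions with smooth innovations. If the last AR coefficient is nonzero, the test attains the detection boundary up to an arbitrarily small power of the asymmetry. For a process with tail index $\kappa$, this boundary is $n^{-1/(p+\kappa+2)}$. If the conditional mean vanishes, no valid test attains any polynomial rate. In contrast, if the shocks are known to be symmetric, a second finite-sample test has the same local power as the parametric Wald test, provided that the innovations have a fourth moment.

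## 1 Introduction

The leverage effect is one of the best known features of financial returns: a fall is followed by more volatility than a rise of the same size (Black, 1976). It is usually measured by fitting an asymmetric volatility model, or by applying the sign diagnostics of Engle and Ng (1993) to a fitted symmetric one. Since returns are also autocorrelated and heavy-tailed, the double autoregressive (DAR) model of Ling (2007) and its linear version (Zhu, Zheng and Li, 2018) are convenient starting points. Tan and Zhu (2020) extended the latter to the asymmetric linear DAR model, which we write as

$$
y_t=\sum_{i=1}^p\alpha_iy_{t-i}+\sigma_t\eta_t,\qquad
\sigma_t=\omega+\sum_{i=1}^p\big(b_i|y_{t-i}|+d_iy_{t-i}\big),\tag{1.1}
$$

where the $\eta_t$ are i.i.d. Their coefficients are $\beta_{i\pm}=b_i\pm d_i$. They showed that the Wald, Lagrange multiplier and quasi-likelihood ratio tests of $d_1=\cdots=d_p=0$ detect asymmetry of order $n^{-1/2}$, even for skewed and heavy-tailed data.

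These tests take the rest of (1.1) as correct. The question behind them, whether past signs matter for volatility, does not refer to a model. Linton, Whang and Yen (2016) test a related dominance hypothesis nonparametrically, using high-frequency measures of volatility. With returns alone, the question is one of conditional independence given a growing history. Conditional independence cannot be tested without restrictions (Shah and Peters, 2020), and the minimax theory of Neykov, Balakrishnan and Wasserman (2021) concerns independent observations and requires smoothness in the conditioning variable. To our knowledge, neither a finite-sample test nor a detection boundary is available when an unknown conditional mean is present and the volatility is an arbitrary function of past magnitudes. This paper makes three contributions.

First, Section 3.1 gives a finite-sample test that allows the shocks to be skewed. After a very large observation, the conditional mean is far from zero. If the series nevertheless lands near zero, the side on which it lands is almost a fair coin, whatever the volatility may be. The test compares the shocks that follow the two outcomes. This is the local randomization behind regression discontinuity designs (Lee, 2008), supplied here by the conditional mean.

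Secondly, Section 4.1 shows that these rare episodes determine the optimal rate. Let $\delta=\max_i|d_i|$, and let $\bar F$ be the stationary tail of the process. Under smoothness and mixing conditions on the alternative, and with $\alpha_p$ bounded away from zero, detection is governed by

$$
n\,\delta^{p+2}\,\bar F(1/\delta),
$$

up to an arbitrarily small power of $\delta$. Below this boundary, model (1.1) is indistinguishable from a mixture of models without leverage, whose martingale difference shocks have a slightly time-varying shape. Thus heavy tails make leverage easier to detect. The conditional mean is essential: without it, no polynomial rate is attainable.

Thirdly, Sections 3.2 and 4.2 identify skewness as the source of the loss. For symmetric shocks, a sign-change calibration makes the Wald statistic valid in finite samples without a volatility model. Under a fourth moment condition on the innovations, its local power is unchanged.

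Section 2 states the hypotheses, Section 5 concludes, and the proofs are in the Appendix. We observe $y_{1-p},\ldots,y_n$, with natural filtration $\mathcal F_t$. We write $Y_t=(y_t,\ldots,y_{t-p+1})'$ and $V_t=1+\|Y_t\|$, where $\|\cdot\|$ is the $\ell_1$ norm. The significance level is $\tau\in(0,1)$.

## 2 The hypothesis of no leverage

Fix $p\ge1$ and positive constants $A$ and $L$. Let $\mathcal H$ be the set of laws of the sample for which there are $a\in[-A,A]^p$ and $\pi\in[0,1]$ with the following property. For each $1\le t\le n$, the shock $e_t=y_t-a'Y_{t-1}$ has a conditional density $g_t$ given $\mathcal F_{t-1}$ such that:

- **(H1)** $g_t$ is a measurable function of $|y_{1-p}|,\ldots,|y_{t-1}|$;
- **(H2)** $\int_0^\infty g_t(u)\,du=\pi$;
- **(H3)** $g_t$ is locally absolutely continuous on $\mathbb R\setminus\{0\}$, and $u^2|g_t'(u)|\le L$.

The law of $Y_0$ is arbitrary. Let $\mathcal H^s\subset\mathcal H$ be the subset on which every $g_t$ is even.

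Condition (H1) expresses the absence of leverage. Conditions (H2) and (H3) are invariant under scaling, so they do not restrict the volatility. In particular, $\mathcal H$ allows $e_t=\sigma_t\eta_t$ with any positive function $\sigma_t$ of time and past magnitudes, and with i.i.d. innovations whose density satisfies (H3). The value $L=1/2$ covers all scale mixtures of centered normal laws, including the Student and Cauchy laws. The shape of the shock may also vary over time, as in Hansen (1994).

**Remark 1.** A test of level $\tau$ on $\mathcal H$ has level $\tau$ on mixtures of its members, so exogenous latent volatility factors are covered as well. As in (1.1), leverage refers to the signs of the observations. An AR-GARCH model, whose volatility depends on $|e_{t-i}|$, generally does not satisfy (H1) when $a\ne0$.

The alternatives are laws $P_n$ of model (1.1), with parameters $\theta_n$ and a fixed innovation density $f$ of mean zero and variance one. The next two assumptions are used only for the power analysis.

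**Assumption 1.** The density $f$ is positive and $p+1$ times continuously differentiable. For some $\nu>3$ and $C<\infty$, we have $f(u)\le C(1+|u|)^{-\nu}$ and

$$
(1+|u|)^k|f^{(k)}(u)|\le Cf(u)\{1+|\log f(u)|\}^k,\qquad 1\le k\le p+1.\tag{2.1}
$$

Moreover, $\sup_u u^2|f'(u)|<L$.

**Assumption 2.** The parameters lie in a compact set $\Theta$ on which $\omega>0$, $b_i>|d_i|$ and $|\alpha_i|\le A$. The processes are strictly stationary. Uniformly in $n$, they have a bounded moment of some positive order and strong mixing coefficients bounded by $C\rho^k$, where $\rho<1$.

For $L$ large enough, Assumption 1 holds for standardized normal and skew-normal laws, and for standardized Student laws with more than two degrees of freedom. For Student laws, (2.1) holds without the logarithmic factor. Assumption 2 holds for large $n$ if $\theta_n\in\Theta$ converges to a point satisfying condition (i) of Theorem 1 in Tan and Zhu (2020), since the drift and minorization bounds are then locally uniform. See Cline and Pu (2004) for sharper conditions for geometric ergodicity.

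## 3 Testing for asymmetry

### 3.1 Skewed shocks

The first $n_1=\lfloor n/2\rfloor$ observations give a sign-based confidence set for $a$, in the spirit of Coudin and Dufour (2009). Let $\mathcal C$ consist of those $a\in[-A,A]^p$ for which some $\pi\in[0,1]$ satisfies

$$
\Big|\sum_{t=1}^{n_1}I(Y_{t-1}\in O)\{I(y_t>a'Y_{t-1})-\pi\}\Big|
\le\Big\{\frac{n_1}{2}\log\frac{2^{p+2}}{\tau}\Big\}^{1/2}\tag{3.1}
$$

for all $2^p$ open orthants $O$. If $\mathcal C$ is nonempty, take the smallest closed coordinate box containing it. Let $\hat a$ be its center and $\hat r$ its largest half-width.

For $1\le j\le p$, define $m_j(a,Y_t)=\sum_{i=j}^pa_iy_{t+j-i}$. This is the part of the conditional mean at time $t+j$ that is known at time $t$. Put $C_0=1+pA$.

Let $M=2^k$ with $k\ge1$. A multiple $t$ of $p+1$ in $[n_1,n-p-1]$ is called an *$M$-episode* if

$$
\min_j|m_j(\hat a,Y_t)|-\hat r\|Y_t\|\ge M+C_0 .
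$$

Let $N_M$ be the number of $M$-episodes. With $w(u)=\min(|u|,1)$ and $1\le i\le p$, let $S_{i,M}$ be the sum over the $M$-episodes of

$$
X_{t,i}=I\big(Y_{t+p}\in[-1,1]^p\big)\,\operatorname{sgn}(y_{t+p+1-i})\,w(y_{t+p+1}-\hat a'Y_{t+p}).
$$

The *episode test* rejects if $\mathcal C$ is empty, or if for some $i$ and $M=2^k$,

$$
|S_{i,M}|>N_M\Big(\frac{2L}{M}\Big)^p\Big(\frac{pC_0+1}{M}+p\hat r\Big)+M\ell_k,
\qquad \ell_k=\log\frac{4pk(k+1)}{\tau}.\tag{3.2}
$$

**Theorem 1.** *For every $n\ge2$ and every law in $\mathcal H$, the episode test rejects with probability at most $\tau$.*

### 3.2 Symmetric shocks

Let $h=n^{-3/(3p+1)}$. Consider the first $\lfloor h^{-1/2}\rfloor$ times $t\in[0,n-p]$ at which $\|Y_t\|\le h$, or all of them if there are fewer. We call these times *visits*. A visit $t$ is a *cut* if

$$
|y_{t+j}|\ge1+A\|Y_{t+j-1}\|,\qquad 1\le j\le p.\tag{3.3}
$$

Split the sample into blocks immediately after each cut. Let $\mathcal G$ be the group of transformations that multiply each block, except the first, by $\pm1$. Let $W_n$ be the Wald statistic of Tan and Zhu (2020), set to zero when it is undefined, and put

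$$
\hat p_n=|\mathcal G|^{-1}\sum_{G\in\mathcal G}I\{W_n(Gy)\ge W_n(y)\}.
$$

The *sign-change test* rejects if $\hat p_n\le\tau-4pALh^{1/2}$.

**Theorem 2.** *For every $n\ge2$ and every law in $\mathcal H^s$, the sign-change test rejects with probability at most $\tau$.*

Canay, Romano and Shaikh (2017) study randomization tests under an assumed asymptotic symmetry. Here the approximate symmetry is guaranteed by the observable condition (3.3), so no mixing assumption is needed.

## 4 Power analysis

### 4.1 The detection boundary

Let $\delta_n=\max_i|d_{i,n}|>0$ and $\bar F_n(x)=P_n(V_0>x)$. Write $\bar\sigma_t=\omega+\sum_ib_i|y_{t-i}|$ for the symmetric part of the volatility.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\inf_n|\alpha_{p,n}|>0$. If*

$$
n\,\delta_n^{p+2+\varepsilon}\,\bar F_n(1/\delta_n)\to\infty\quad\text{for some }\varepsilon>0,
$$

*then the power of the episode test tends to one.*

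**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, together with either of the following conditions:*

*(i) $n\,\delta_n^{p+2-\varepsilon}\,\bar F_n(1/\delta_n)\to0$ for some $\varepsilon\in(0,1)$;*

*(ii) all AR coefficients are zero and $\delta_n\log^2n\to0$.*

*Then there are mixtures $Q_n$ of laws in $\mathcal H$ with $\|P_n-Q_n\|_{TV}\to0$. Hence every test of level $\tau$ on $\mathcal H$ has power at most $\tau+o(1)$.*

*For any fixed $\gamma>0$ and all large $n$, the components of $Q_n$ can be chosen to have the same AR coefficients as $P_n$, and conditional densities of $e_t/\bar\sigma_t$ that have mean zero and lie within $L^1$ distance $\gamma$ of $f$.*

*If all AR coefficients are zero and (2.1) holds without the logarithmic factor, there is a constant $\delta_*>0$ such that $P_n$ is exactly a mixture of laws in $\mathcal H$ whenever $\delta_n\le\delta_*$.*

Under (i), the perturbations of $f$ are smooth. The constructions for zero AR coefficients use a small jump at the origin, which (H3) permits. For power tails, the two theorems give an explicit exponent.

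**Corollary 1.** *Let $\theta_0$ have $d=0$, $\alpha_p\ne0$ and stationary tail $\bar F_0(x)=x^{-\kappa+o(1)}$. Let $\theta_n$ agree with $\theta_0$ except that $d=n^{-s}d^*$, where $s>0$ and $d^*\ne0$. Suppose that Assumption 1 holds, and that Assumption 2 holds for $\theta_0$ and $\theta_n$.*

*If $s<1/(p+\kappa+2)$, the power of the episode test tends to one. If $s>1/(p+\kappa+2)$, every test of level $\tau$ on $\mathcal H$ has power at most $\tau+o(1)$.*

For example, $p=1$ and $\kappa=3$ give the boundary $n^{-1/6}$. Conditions for power tails at order one are given by Cline (2007). Theorems 3 and 4 themselves do not require a tail index to exist.

### 4.2 No loss under symmetry

**Theorem 5.** *Let $\theta_0$ be an interior point of $\Theta$ with $d=0$, and let $\theta_n=\theta_0+O(n^{-1/2})$. Suppose that Assumption 1 holds, that Assumption 2 holds for $\theta_0$ and $\theta_n$, that $f$ is even, and that $E\eta_t^4<\infty$. Then the sign-change test and the level-$\tau$ Wald test reach the same decision with $P_n$-probability tending to one.*

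Thus the volatility specification can be dropped at no asymptotic cost if the shocks are known to be symmetric. By Theorem 4, allowing arbitrarily small, possibly skewed changes in their shape already rules out the parametric rate.

## 5 Conclusion and discussion

This paper gives finite-sample tests for leverage that allow an unknown AR mean and an arbitrary dependence of volatility on past magnitudes. Under Assumptions 1 and 2, the detection exponent over $\mathcal H$ is $1/(p+\kappa+2)$ when the last AR coefficient is nonzero and the tail index is $\kappa$. No polynomial rate is possible without a conditional mean. Known symmetry, together with a fourth moment, restores the local power of the Wald test.

Several questions remain. First, the lower bound uses shocks whose shape varies over time, and it does not settle the rate for the smaller null with i.i.d. skewed innovations. Second, Theorem 3 does not cover a nonzero mean with $\alpha_p=0$, and we have not determined the subpolynomial factors at the boundary. Third, the constants in both tests were chosen to keep the proofs simple, and they are conservative at moderate sample sizes.

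## Appendix: Technical proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We drop the index $n$ where no confusion can arise.

### A.1 Two lemmas

This subsection uses Assumptions 1 and 2. We have $\sigma_t\asymp\bar\sigma_t\asymp V_{t-1}$ and $|\alpha'Y_{t-1}|\le AV_{t-1}$. Hence, for every $K$, the conditional density of $y_t$ is

$$
\text{at most } C/V_{t-1}\text{ everywhere, and at least } c_K/V_{t-1}\text{ on }[-KV_{t-1},KV_{t-1}].\tag{A.1}
$$

Together with tightness, this shows that the stationary density of $Y_t$ is bounded, and bounded away from zero on compact sets, uniformly in $n$.

**Lemma 1.**

*(i) $\bar F(Kx)\ge cK^{-C}\bar F(x)$ for $x,K\ge1$. In particular, $\bar F(x)\ge cx^{-C}$ for $x\ge1$.*

*(ii) $P(|y_0|>zV_j)\le C_{j,s}z^{-ps}\bar F(z)$ for $j\ge0$, $0<s<1$ and $z\ge1$.*

*(iii) $P(M\le V_0\le3M)\ge c\bar F(M)/\log M$ for all large $M$.*

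*(iv) Let $I_t$ be stationary indicators determined by $y_{t-p+1},\ldots,y_{t+p}$, with mean $q$. Their sum over $m$ distinct times is $mq\{1+o_p(1)\}$ whenever $mq/\log(2/q)\to\infty$.*

*Proof.* (i) By (A.1), $P(|y_1|>2V_0\mid\mathcal F_0)\ge c$. Thus $\bar F(2x)\ge c\bar F(x)$. Iterate, and note that $\bar F(1)=1$.

(ii) Define

$$
\Pi_t=\prod_{i=0}^{p-1}\Big(1+\max_{0\le l\le i}|y_{t-l}|\Big).
$$

Then $|y_t|^p\le\Pi_t\le V_t^p$. For $i\ge1$, factor $i$ of $\Pi_{t+1}$ is at least factor $i-1$ of $\Pi_t$. Therefore $\Pi_t/\Pi_{t+1}\le V_t/|y_{t+1}|$.

By (A.1), this ratio has a bounded conditional moment of order $s$. Hence $E\{(\Pi_0/\Pi_j)^s\mid\mathcal F_0\}\le C_{j,s}$. The event in (ii) implies both $V_0>z$ and $\Pi_0/\Pi_j>z^p$, so the conditional Markov inequality gives the claim.

(iii) For large $M$, tightness gives $\bar F(M)\le1/2$. By mixing and (i), some $k=O(\log M)$ satisfies $P(V_0>M,V_k\le M)\ge\bar F(M)/4$. A union bound and stationarity yield

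$$
P(V_0>M,\ V_1\le M)\ge c\bar F(M)/\log M .
$$

This event requires $|y_1|\le M$ and the $\mathcal F_0$-event $E=\{V_0>M,\ V_0-|y_{1-p}|\le M\}$. On $E$, (A.1) gives

$$
P(M\le|y_1|\le2M\mid\mathcal F_0)\ge cM/V_0\ge cP(|y_1|\le M\mid\mathcal F_0).
$$

Finally, $E$ and $M\le|y_1|\le2M$ imply $M\le V_1\le3M$.

(iv) The covariance at lag $k$ is at most $\min(q,C\rho^k)$. The variance of the sum is therefore at most $Cmq\log(2/q)$. ∎

**Lemma 2.**

*(i) For small $m$ and $x$, the Kullback–Leibler divergence of the law of $m+(1+x)\eta_t$ from that of $\eta_t$ is at most $C(m^2+x^2)$.*

*(ii) If Assumption 2 also holds at $\theta_0$, $\delta_n\to0$ and $\theta_n-\theta_0=O(\delta_n)$, then $\bar F_n(1/\delta_n)\asymp\bar F_0(1/\delta_n)$.*

*Proof.* Put $\Lambda=1+|\log f|$. Since $f\Lambda^k\le C_kf^{1/2}$ is integrable, $\Lambda(\eta_t)$ has all moments. By (2.1), $|\Lambda'(u)|\le C\Lambda(u)/(1+|u|)$ almost everywhere. Hence $\Lambda(m+(1+x)u)\le C\Lambda(u)$ for small $m$ and $x$.

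The log-likelihood ratio is

$$
\log f(\eta_t)-\log(1+x)-\log f(m+(1+x)\eta_t).
$$

Its first and second derivatives in $(m,x)$ are bounded by $C\Lambda(\eta_t)$ and $C\Lambda^2(\eta_t)$, respectively. Its expectation is nonnegative and vanishes at the origin. Taylor's formula proves (i).

For (ii), choose a closed ball $B$ of stationary probability at least $1/2$ under all the laws. Let $k=\lceil C\log(1/\delta)\rceil$ with $C$ large. By mixing and Lemma 1(i), under either parameter,

$$
\bar F(1/\delta)\asymp P(Y_0\in B,\ V_k>1/\delta).
$$

The two initial densities are comparable on $B$. Under either law, the log-likelihood ratio of the next $k$ observations is bounded by $C\delta\sum_{t\le k}\Lambda(\eta_t)$. This is at most one outside an event whose probability is smaller than every power of $\delta$. That event is negligible by Lemma 1(i), and the comparison follows in both directions. ∎

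### A.2 Proof of Theorem 1

At the true $(a,\pi)$, each sum in (3.1) is a martingale whose increments lie in predictable intervals of length one. The Azuma–Hoeffding inequality gives $P(a\notin\mathcal C)\le\tau/2$. From now on, condition on $\mathcal F_{n_1}$ and suppose that $a\in\mathcal C$. Then $\max_i|\hat a_i-a_i|\le\hat r$.

At an $M$-episode $t$, we have $|m_j(a,Y_t)|\ge M+C_0$ for all $j$. Write $y_{t+j}=s_ju_j$, with $s\in\{-1,1\}^p$ and $u\in[0,1]^p$. The conditional density of these $p$ observations is

$$
J(s,u)=\prod_{j=1}^pg_{t+j}\Big(s_ju_j-\sum_{l<j}a_ls_{j-l}u_{j-l}-m_j(a,Y_t)\Big).
$$

By (H1), the functions $g_{t+j}$ depend on $u$ but not on $s$. As $s$ varies, the $j$th argument stays in an interval of length $2C_0$ that does not meet $(-M,M)$.

Integrating (H3) from infinity gives $g_t(v)\le L/|v|$. Thus each factor is at most $L/M$, and it varies with $s$ by at most $2C_0L/M^2$. Consequently,

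$$
J(s,u)\le(L/M)^p,\qquad |J(s,u)-J(s',u)|\le2pC_0L^pM^{-p-1}.
$$

The conditional mean of $w(e_{t+p+1})$ lies in $[0,1]$, and by (H1) it does not depend on $s$ either. Pair the sign vectors that differ only in $s_{p+1-i}$. Replacing $a$ by $\hat a$ changes the value of $w$ by at most $p\hat r$. With $H_M=(2L/M)^p$, we obtain

$$
|E(X_{t,i}\mid\mathcal F_t)|\le B_M:=pH_M(C_0/M+\hat r),\qquad E(X_{t,i}^2\mid\mathcal F_t)\le H_M .
$$

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
E\{\exp(\pm X_{t,i}/M)\mid\mathcal F_t\}\le\exp(B_M/M+H_M/M^2).
$$

Episodes are at least $p+1$ steps apart, and $X_{t,i}$ is $\mathcal F_{t+p+1}$-measurable. Successive conditioning gives

$$
E\exp\{\pm S_{i,M}/M-N_M(B_M/M+H_M/M^2)\}\le1 .
$$

By Markov's inequality, (3.2) has probability at most $2e^{-\ell_k}$. Summing over $i$ and $k$ gives $\tau/2$. ∎

### A.3 Proof of Theorem 2

Condition on $Y_0$. The cuts depend only on the magnitudes of the observations. Since $h<1$, (3.3) forces them to be at least $2p$ apart. The sample density is $\prod_tg_t(e_t)$. A factor whose observation and lags lie in one block is invariant under $\mathcal G$, because $g_t$ is even and satisfies (H1).

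The remaining factors occur at times $t+j$, where $t$ is a cut and $1\le j\le p$. Write $e_{t+j}=r-m$ with $m=m_j(a,Y_t)$, so that $|m|\le Ah$. Elements of $\mathcal G$ can only change the signs of $r$ and $m$. Replace each such factor by

$$
\min\{g_{t+j}(r-m),\ g_{t+j}(r+m)\}.
$$

This defines a $\mathcal G$-invariant measure $\underline P\le P$.

The missing mass is at most the expectation of the sum, over cuts $t$ and over $j$, of

$$
\{1-g_{t+j}(e_{t+j}+2m)/g_{t+j}(e_{t+j})\}_+ .
$$

Enlarge this sum to all visits, retaining in its $j$th term only the $j$th inequality of (3.3). Under that inequality, the segment from $e_{t+j}$ to $e_{t+j}+2m$ does not meet $(-1,1)$. The conditional expectation of the term given $\mathcal F_{t+j-1}$ is therefore at most

$$
2|m|\int_{|u|\ge1}|g_{t+j}'(u)|\,du\le4ALh .
$$

There are at most $h^{-1/2}$ visits, so

$$
\underline P(\text{all samples})\ge1-4pALh^{1/2}.\tag{A.2}
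$$

On each orbit of $\mathcal G$, the fraction of points with $\hat p_n\le\tau'$ is at most $\tau'$. Hence $\underline P(\hat p_n\le\tau')\le\tau'$ for $\tau'\ge0$, and (A.2) completes the proof. ∎

### A.4 Proof of Theorem 3

We may assume that $\mathcal C$ is nonempty, since otherwise the test rejects.

*Step 1: the confidence set.* Let $\pi_0=P(\eta_t>0)$ and $r=Kn^{-1/2}$. For an orthant $O$ and an index $i$, define

$$
Z^\pm_{O,i}=\sum_{t\le n_1}I(Y_{t-1}\in O)\{I(\sigma_t\eta_t>\pm r|y_{t-i}|)-\pi_0\}.
$$

By Lemma 1(iv), with probability tending to one, at least $cn$ of the lag vectors lie in $O$ and have all magnitudes in $[1,2]$. Separating compensators from martingale parts gives

$$
Z^+_{O,i}\le-cK\sqrt n+O_p(\sqrt n),\qquad Z^-_{O,i}\ge cK\sqrt n-O_p(\sqrt n).
$$

The martingale parts have variance at most $n$, whatever $K$ is.

Suppose that $|a_i-\alpha_i|\ge r$. Choose $O$ to agree with the signs of $a-\alpha$, so that $(a-\alpha)'Y_{t-1}\ge r|y_{t-i}|$ on $O$. If $\pi\ge\pi_0$, the sum in (3.1) for $O$ is at most $Z^+_{O,i}$. If $\pi<\pi_0$, the sum for $-O$ is at least $Z^-_{-O,i}$. Taking $K$ large excludes all such $a$ simultaneously with arbitrarily high probability. Thus

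$$
\hat r+\|\hat a-\alpha\|=O_p(n^{-1/2}).\tag{A.3}
$$

*Step 2: counting episodes.* Fix a small $\iota>0$ and a large constant $K$. Let $M=2^k$ be the least power of two exceeding $(K/\delta)^{1+\iota}$, and put

$$
\Delta=n\bar F(M)M^{-p-2}.
$$

By Lemma 1(i), $\Delta\ge c_Kn\delta^{p+2+C\iota}\bar F(1/\delta)$. Hence $\Delta/\ell_k\to\infty$ if $\iota$ is small enough. Also $n\delta^3\to\infty$, so $M=o(\sqrt n)$. The left side of (A.3) is therefore at most $1/M$ with probability tending to one.

Let $\mathcal O$ be the set of $x\in[-R,R]^p$ with $|x_j|\ge1$ and $|m_j(\alpha,x)|\ge3$ for all $j$. Every linear form $m_j(\alpha,\cdot)$ has $\alpha_p$ as a coefficient. For a large constant $R$, the set $\mathcal O$ therefore fills at least half of the cube.

By (A.1), $P(Y_p\in M\mathcal O\mid\mathcal F_0)\ge c$ when $M\le V_0\le3M$. Lemma 1(iii) then gives $P(Y_t\in M\mathcal O)\ge c\bar F(M)/\log M$. Call an eligible time with $Y_t\in M\mathcal O$ *typical*.

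With probability tending to one, every typical time is an $M$-episode. Every $M$-episode has $|y_t|\ge M/A$. By Lemma 1(i) and (iv), with probability tending to one,

$$
N_M\le Cn\bar F(M),\qquad \#\{\text{typical times}\}\ge cn\bar F(M)/\log M.\tag{A.4}
$$

These constants do not depend on $K$.

*Step 3: the signal.* Choose $i$ with $|d_i|=\delta$. At an episode, let $J(s,u)$ be the conditional density of the next $p$ observations, as in Section A.2. Its factors now have the form $f(e/\sigma)/\sigma$ with $\sigma\ge cM$. Both $e$ and $\sigma$ change by $O(1)$ as $s$ varies, and both partial derivatives of $f(e/\sigma)/\sigma$ are $O(\sigma^{-2})$. Thus

$$
J(s,u)\le CM^{-p},\qquad |J(s,u)-J(s',u)|\le CM^{-p-1}.
$$

At typical times, (A.1) also gives $J(s,u)\ge cM^{-p}$.

Changing $y_{t+p+1-i}$ from $-v$ to $v$ changes $\sigma_{t+p+1}$ by $2d_iv$. The derivative of $\sigma\mapsto Ew(\sigma\eta_t)$ is bounded away from zero on compact subsets of $(0,\infty)$. Pairing sign vectors gives

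$$
\operatorname{sgn}(d_i)E(X_{t,i}\mid\mathcal F_t)\ge c\delta M^{-p}I(t\text{ is typical})-CM^{-p-1}.
$$

The martingale part of $S_{i,M}$ has variance at most $Cn\bar F(M)M^{-p}=CM^2\Delta$. By (A.4),

$$
\operatorname{sgn}(d_i)S_{i,M}\ge M\Delta\Big(\frac{c\delta M}{\log M}-C\Big)-O_p(M\sqrt\Delta).
$$

The threshold in (3.2) is at most $CM\Delta+M\ell_k$. The ratio $\delta M/\log M$ can be made arbitrarily large, uniformly in $n$, by the choice of $K$. Since $\Delta/\ell_k\to\infty$, the result follows. ∎

### A.5 Proof of Theorem 4

The prior will be uniform on a finite array of coins. Each coin tilts the density of one shock slightly, and so carries an unbiased record of a function of that shock, much as in randomized response (Warner, 1965). Later densities use the coins in place of the signs. We treat (i) first.

By Lemma 1(i), condition (i) implies that $\delta\le n^{-c}$ for large $n$. Put

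$$
u_t=(y_t-\alpha'Y_{t-1})/\bar\sigma_t,\qquad x_{ti}=d_iy_{t-i}/\bar\sigma_t,\qquad x_t=\sum_ix_{ti}.
$$

Then $|x_{ti}|\le C\delta$, and $u_t=(1+x_t)\eta_t$ under $P_n$. We use the submultiplicative norm

$$
\|v\|_*=\sup_{u\ne0}|v(u)|+\sup_{u\ne0}(1+|u|)|v'(u)| .
$$

*Step 1: a family of densities that is affine in each signed lag.* Let $f^\circ$ be a standardized Student density with $f^\circ(u)\asymp(1+|u|)^{-\nu'}$, where $3<\nu'<\nu$. Set

$$
f_n=(1-n^{-2})f+n^{-2}f^\circ,\qquad \phi_x(u)=\frac{1}{1+x}f_n\Big(\frac{u}{1+x}\Big),\qquad \lambda=\log n .
$$

We claim that

$$
(1+|u|)^k|f_n^{(k)}(u)|\le C\lambda^kf_n(u),\qquad k\le p+1.\tag{A.5}
$$

Fix a large constant $C_1$. Where $f\ge n^{-C_1}$, the claim follows from (2.1). Elsewhere, it follows from

$$
f(1+|\log f|)^k\le Cf^{c}f^{\nu'/\nu}\le Cn^{-2}f^\circ .
$$

For $z\in\mathbb R^p$, let $q_t(u;z)$ be affine in each $z_i$ and equal to $\phi_{z_1+\cdots+z_p}(u)$ at the vertices $z_i=\pm|x_{ti}|$. It is taken constant in $z_i$ if $x_{ti}=0$. This function depends on the past only through magnitudes.

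Since $q_t(\cdot;z)$ is an affine combination of the $\phi_x$, it has integral one, mean zero, and the same mass as $f_n$ on $(0,\infty)$. The coefficient of $\prod_{i\in I}z_i$ is zero or an average of $\partial_x^{|I|}\phi_x$ over $|x|\le\sum_i|x_{ti}|$.

For $|x|\lambda$ small and $k\le p$, (A.5) gives

$$
|\partial_x^k\phi_x|\le C\lambda^kf_n,\qquad (1+|u|)|\partial_u\partial_x^k\phi_x|\le C\lambda^{k+1}f_n .
$$

Consequently, if all $|z_i|$ and $|x_{ti}|$ are at most $\zeta$, and $\zeta\lambda^2$ is small, then

$$
\|q_t(\cdot;z)/f_n-1\|_*\le C\zeta\lambda^2.\tag{A.6}
$$

In particular, $q_t(\cdot;z)$ is then a density.

*Step 2: expressing signed lags through shocks.* Let $D=2^{p+1}$ and $T(u)=\tanh u$, and fix a small $\iota>0$. Given the magnitudes, $u_v$ belongs to the set

$$
\mathcal U_v=\Big\{\Big(s_0|y_v|-\sum_{i=1}^p\alpha_is_i|y_{v-i}|\Big)\Big/\bar\sigma_v:\ s_0,\ldots,s_p=\pm1\Big\},
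$$

which has at most $D$ points. Call $v$ *clear* if the points with $s_0=1$ are at distance at least $\delta^\iota$ from those with $s_0=-1$.

If $v$ is not clear, then $|y_v|/\bar\sigma_v$ lies in one of at most $4^p$ predictable intervals of length $\delta^\iota$, all within a fixed bounded set. By (A.1),

$$
P_n(v\text{ is not clear}\mid\mathcal F_{v-1})\le C\delta^\iota.\tag{A.7}
$$

There is a polynomial $R_v$ of degree less than $D$, determined by the magnitudes up to time $v$ and with coefficients $O(\delta^{-D\iota})$, such that

$$
y_v=\begin{cases}|y_v|\,R_v(T(u_v)),&v\text{ clear},\\[2pt] \alpha'Y_{v-1}+\bar\sigma_vR_v(T(u_v)),&\text{otherwise}.\end{cases}\tag{A.8}
$$

Indeed, suppose that $v$ is clear. The two groups of points either lie in a fixed bounded set, or lie on opposite sides of $[-1,1]$. Their images under $T$ are thus at least $c\delta^\iota$ apart. Take a smooth function equal to $s_0$ on each image, with $j$th derivative $O(\delta^{-j\iota})$, and interpolate it at the points of $T(\mathcal U_v)$. Newton's formula bounds the coefficients by these derivatives, however close the nodes are. If $v$ is not clear, then $\mathcal U_v$ lies in a fixed bounded set, and we interpolate $T^{-1}$ instead.

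Let $K$ be a large multiple of $p$, and put $z_0=\delta^{-1+(D+1)\iota}$. Call $t>K$ *regular* if $[t-K,t-1]$ contains $p$ consecutive clear times and

$$
\max_{t-K-p\le v<t}|y_v|\le z_0V_{t-1}.
$$

Regularity is determined by the magnitudes before time $t$. For regular $t$, iterate (A.8) forward from the first such run of clear times. This gives

$$
x_{ti}=\sum_{v=t-K}^{t-1}\sum_{l=0}^{D-1}c_{tivl}\,T(u_v)^l,\qquad |c_{tivl}|\le C_K\,\delta\,\delta^{-D\iota}z_0=C_K\delta^\iota.\tag{A.9}
$$

The coefficients depend only on the magnitudes before time $t$.

By (A.7) and Lemma 1(ii), for $t>K$,

$$
P_n(t\text{ is not regular})\le(C\delta^\iota)^{K/p}+C_{K,\iota}\,z_0^{-p(1-\iota)}\bar F(z_0).
$$

By Lemma 1(i), we can choose first $\iota$ small and then $K$ large so that

$$
P_n(t\text{ is not regular})\le C\delta^{p-\varepsilon}\bar F(1/\delta).\tag{A.10}
$$

*Step 3: the null laws.* Put $B_k=\{u:k+1<|u|<k+2\}$ for $0\le k\le D$. At least one of these $D+1$ disjoint sets misses $\mathcal U_v$. Let $k(v)$ be the least such index. It depends only on the magnitudes up to time $v$.

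Attach to each time $v\in\{1,\ldots,n\}$ the coins

$$
\xi_{v;t,i,l,k}\in\{-1,1\},\qquad v<t\le v+K,\quad 1\le i\le p,\quad 0\le l<D,\quad 0\le k\le D .
$$

Their number per time does not depend on $n$. For a small constant $\gamma'>0$ and regular $t$, define

$$
\hat x_{ti}=\frac1{\gamma'}\sum_{v,l}c_{tivl}\,\xi_{v;t,i,l,k(v)} .
$$

Fix all the coins, and give $Y_0$ its law under $P_n$. We construct the conditional density of $u_t$ as follows. Start with $g=q_t(\cdot;\hat x_{t1},\ldots,\hat x_{tp})$ if $t$ is regular, and with $g=f_n$ otherwise. By (A.6) and (A.9), $\|g/f_n-1\|_*=o(1)$ uniformly.

Then process the coins attached to time $t$ in a fixed order. A coin $\xi$ with last two labels $(l,k)$ replaces the current density $g$ by

$$
g(1+\gamma'\xi\chi),\qquad \chi(u)=T(u)^l-\varphi_k(u)\,\mu'\psi(u).
$$

Here $\psi(u)=(I(u>0),I(u<0),u)'$, and $\varphi_k\ge0$ is a fixed nonzero smooth even function supported in $B_k$. The vector $\mu$ is chosen so that $\int\chi\psi g=0$.

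As long as $\|g/f_n-1\|_*\le1/2$, the matrix $\int\varphi_k\psi\psi'g$ is uniformly positive definite. Hence $\mu$ exists and $\|\chi\|_*\le C$. Each update preserves the mean and the masses of both half-lines.

We may assume that $\gamma$ is small. The number of updates is bounded, so a small enough $\gamma'$ keeps $\|g/f_n-1\|_*\le\gamma/2$ throughout. For large $n$, the final density satisfies $\int|g-f|\le\gamma$ and

$$
u^2|g'(u)|\le(1+\gamma)u^2|f_n'(u)|+\gamma|u|f_n(u)\le L .
$$

It depends on past observations only through their magnitudes. Thus, with $e_t=\bar\sigma_tu_t$, every coin array defines a law in $\mathcal H$ with the stated properties. Let $Q_n$ be the uniform mixture of these laws.

*Step 4: computing the mixture.* Fix a sample path. Apart from the initial density and the factors $1/\bar\sigma_t$, the density of $Q_n$ is a sum over coin arrays. Each summand is the product of the starting densities, evaluated at the $u_t$, and one factor

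$$
\{1+\gamma'\xi\chi(u_v)\}/2
$$

for every coin attached to every time $v$.

Call a coin attached to $v$ *active* if its last label is $k(v)$. For an active coin, $u_v\notin B_{k(v)}$. Its factor is therefore $\{1+\gamma'\xi T(u_v)^l\}/2$, which involves no other coin. The starting densities involve only active coins. In the factor of an inactive coin, $\chi$ depends only on earlier coins. Summing out the inactive coins in reverse order therefore replaces all their factors by one.

What remains is an expectation over independent active coins with means $\gamma'T(u_v)^l$. Different pairs $(t,i)$ use disjoint sets of coins. The $\hat x_{ti}$ are thus independent, and by (A.9) they have means $x_{ti}$. The product of the starting densities is affine in each $\hat x_{ti}$, so its expectation is

$$
\prod_{t\text{ regular}}\phi_{x_t}(u_t)\prod_{t\text{ not regular}}f_n(u_t).
$$

Under $Q_n$, the conditional density of $u_t$ is therefore exactly $\phi_{x_t}$ at regular times, and $f_n$ at the other times.

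Now $f_n\ge(1-n^{-2})f$. The chain rule, Lemma 2(i) and (A.10) give

$$
KL(P_n\|Q_n)\le\frac2n+C\delta^2\{K+n\delta^{p-\varepsilon}\bar F(1/\delta)\}\to0 .
$$

Pinsker's inequality completes the proof under (i).

*Step 5: zero conditional mean.* Take $T=\operatorname{sgn}$ and $K=p$. Then

$$
x_{ti}=\frac{d_i|y_{t-i}|}{\bar\sigma_t}\,T(u_{t-i}),\qquad t>i,
$$

which has the form (A.9) with coefficients $O(\delta)$. Include $Y_0$ in the mixing variable, so that each component starts from a fixed point, and set $\hat x_{ti}=x_{ti}$ for $t\le i$.

Every time can now be treated as regular, and (A.6) applies with $\zeta=C\delta/\gamma'$. Under (ii), Steps 3 and 4 produce exactly model (1.1) with innovation density $f_n$. Its total variation distance from $P_n$ is at most $1/n$.

If (2.1) holds without the logarithmic factor, we may take $f_n=f$ and $\lambda=1$. The construction then works for all $\delta$ below a fixed constant, and it gives $Q_n=P_n$. ∎

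### A.6 Proofs of Corollary 1 and Theorem 5

*Proof of Corollary 1.* Lemma 2(ii) gives $\bar F_n(1/\delta_n)=n^{-s\kappa+o(1)}$. Apply Theorem 3 or Theorem 4(i) with $\varepsilon$ small. ∎

*Proof of Theorem 5.* By Lemma 2(i), the divergence between the laws under $\theta_n$ and $\theta_0$, conditional on $Y_0$, is bounded. The initial laws are tight and have comparable densities on compact sets. Hence $P_n$ is contiguous to the law under $\theta_0$, and it suffices to work under $\theta_0$.

The stationary law is unique by (A.1), so it is symmetric. The expected Hessian of the Gaussian quasi-likelihood is therefore block diagonal between $d$ and the other parameters. Tan and Zhu (2020, Theorem 2 and its proof) show that the estimation error equals the inverse of the negative expected Hessian times the average score, up to $o_p(n^{-1/2})$. Their covariance estimator is also consistent. It follows that

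$$
W_n=\Big\|n^{-1/2}\sum_tZ_t\Big\|_2^2+o_p(1),\qquad Z_t=\Gamma^{-1/2}\,\frac{Y_{t-1}(\eta_t^2-1)}{\sigma_t},\tag{A.11}
$$

where $\Gamma=(E\eta_t^4-1)E(Y_{t-1}Y_{t-1}'/\sigma_t^2)$. The $Z_t$ are stationary ergodic martingale differences with identity covariance and bounded conditional second moments. Each $Z_t$ is an odd function of $(y_t,Y_{t-1})$.

Let $G$ be uniform on $\mathcal G$. The laws of $y$ and $Gy$ both dominate $\underline P$. By (A.2), their total variation distance tends to zero, so (A.11) also holds for $Gy$.

The terms in the $p$ steps after the visits have total expected norm $O(h^{-1/2})=o(\sqrt n)$. They are negligible for $y$, and hence also for $Gy$. Let $t_1<t_2<\cdots$ be the cuts. Split $\sum_tZ_t$ at the stopping times $t_k+p$ into sums $U_k$, and let $G_k$ be the sign that $G$ gives to block $k$. Then

$$
n^{-1/2}\sum_tZ_t(Gy)=n^{-1/2}\sum_kG_kU_k+o_p(1).\tag{A.12}
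$$

The expected number of times with $\|Y_t\|\le h$ is $O(nh^p)=O(h^{-1/3})$. Thus the cap on visits is not reached, with probability tending to one. The event consisting of $\|Y_t\|\le h$ and (3.3) has probability at least $ch^p$. Applying Lemma 1(iv) on intervals of length proportional to $n$ shows that the longest block has length $o_p(n)$.

By the martingale functional central limit theorem, all partial sums within blocks are then uniformly $o_p(\sqrt n)$. Let $R_{t-1}$ be the part of the current sum $U_k$ accumulated before time $t$. It is predictable, and

$$
\sum_kU_kU_k'=\sum_tZ_tZ_t'+\sum_t(R_{t-1}Z_t'+Z_tR_{t-1}').
$$

The last sum is a martingale with predictable variation $o_p(n^2)$, so it is $o_p(n)$. Therefore

$$
n^{-1}\sum_kU_kU_k'\to_pI_p,\qquad n^{-1/2}\max_k\|U_k\|\to_p0 .
$$

Apply Lindeberg's theorem to (A.12), conditionally on $y$. The conditional law of $W_n(Gy)$ converges in probability to $\chi^2_p$. Thus $\hat p_n$ differs from the Wald $p$-value by $o_p(1)$. The latter is asymptotically uniform, and $h\to0$, so the two tests agree with probability tending to one. ∎
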